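# SHARP ERROR BOUNDS FOR LAPLACIAN-REGULARIZED MATRIX COMPLETION OF NOISY GRAPH SIGNALS

Claude

*Autonomous unpublished manuscript*

**Abstract**—A matrix of graph signals can be completed by least squares with a nuclear norm penalty and a Laplacian penalty. Giménez-Febrer and Pagès-Zamora bounded the error of this estimator for noiseless observations. We prove that their bound survives Gaussian noise, up to a factor of four, on every graph and sampling pattern that it covers. The weight of the nuclear norm only has to dominate a lowpass filtered copy of the noise, so it can be polynomially smaller than in earlier analyses. For random sampling we obtain a rate with no logarithmic factor and no incoherence or boundedness assumption, together with lower bounds. On periodic grids of dimension $d\le3$, with enough samples per signal, these results give the exact order of the error under the best choice of both weights. For $T$ signals of rank $r$, it exceeds the minimax squared error by a factor of up to $(T/r)^{d/(d+4)}$.

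**Index Terms**—matrix completion, signal processing on graphs, nuclear norm, minimax rates

## I. INTRODUCTION

In [1], nuclear norm minimization was shown to recover an incoherent low-rank matrix from a random sample of its entries. The standard analyses of the noisy problem, such as [2], [3], take the weight of the nuclear norm above the spectral norm of the noise. For an $N\times T$ matrix of rank $r$, sampled at rate $p$ with noise variance $\sigma^2$, this leads to bounds on the squared error of order $\sigma^2r(N+T)/p$ at best. In [4], a much smaller weight is shown to fail under a restricted isometry condition when the nuclear norm is the only penalty.

If the columns are smooth on a graph, one hopes to replace $N$ by the number of relevant graph frequencies. In [5], the Laplacian quadratic form is added to the objective to exploit this smoothness. Giménez-Febrer and Pagès-Zamora [6, Theorem 1] bounded the error of this estimator for a fixed sampling pattern. Their bound is noiseless, and it is smallest when the nuclear norm is switched off. The closest noisy results are those of Koltchinskii and Rangel [7], [8], who treat symmetric matrices with uniformly sampled, bounded responses. Their rates are optimal up to logarithms in typical cases, but are attained either by an intractable estimator or, for the same two convex penalties, under a coherence condition. That condition asks the column space to have little mass on the low frequencies, so it fails when this space is spanned by smooth signals. Other graph-regularized estimators are analyzed in [9] under a spikiness condition and in [10] under an incoherence condition.

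In this paper, we sharpen the bound of [6] and extend it to noisy observations and approximately low-rank matrices, with no new assumption on the graph or the pattern (Theorem 1). For random sampling this gives an explicit rate (Theorem 2), which we complement with a lower bound for the same estimator (Theorem 3) and compare with the minimax rate (Theorem 4). The two penalties together can be polynomially better than either extreme tuning, in contrast with the behavior found in [11] for sums of norms. They can also be polynomially worse than the minimax rate. Section II states the problem, Section III contains the error analysis, and Section IV evaluates the rates on grids.

## II. MATRIX COMPLETION FOR GRAPH SIGNALS

Let $L$ be the Laplacian of an undirected graph with $N$ vertices and nonnegative weights. Its eigenvalues are $0=\lambda_1\le\dots\le\lambda_N$, with orthonormal eigenvectors $\phi_1,\dots,\phi_N$. The unknown signals are the columns of $Y\in\mathbb R^{N\times T}$. Given a set $\Omega$ of entries, $X^\Omega$ agrees with $X$ on $\Omega$ and is zero elsewhere. We observe $M=Y^\Omega+\Delta$, where $\Delta$ has independent $\mathcal N(0,\sigma^2)$ entries on $\Omega$ and is zero elsewhere. The estimator of [6] is

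$$\hat Y\in\arg\min_X\ \tfrac12\|X^\Omega-M\|_F^2+\beta\|X\|_*+\alpha\operatorname{Tr}(X^\top LX),\tag{1}$$

with $\alpha>0$ and $\beta\ge0$.

Put $a=2\alpha$ and $HX=X^\Omega+aLX$. The operator $H$ acts on column $j$ as $H_j=D_j+aL$, where $D_j$ is the diagonal indicator matrix of the entries observed in that column. The error $E=\hat Y-Y$ satisfies the optimality condition

$$HE=\Delta-aLY-\beta Z,\qquad Z\in\partial\|\hat Y\|_*.\tag{2}$$

We write $\|\cdot\|$ for the spectral norm and $\|X\|_H^2=\langle X,HX\rangle$. We fix an integer $1\le r\le T$ and set

$$\eta=\sqrt{r/T}.$$

The sum of the $r$ largest singular values of $X$ is $\|X\|_{(r)}$, and the sum of the others is $\epsilon_r(X)$. For $s\ge0$, define the lowpass filter $F_s$ and two nonincreasing functions by

$$F_s=(I+sL)^{-1},\qquad k(s)=\operatorname{Tr}F_s^2\in[1,N],\qquad g(s)=\max_i(F_s)_{ii}.$$

The letters $c,C$ denote positive absolute constants that may change from line to line.

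### A. The noiseless bound

Let $S_\nu$ be the operator that soft-thresholds singular values at level $\nu$. In [6], problem (1) is solved by the proximal gradient iteration $X\mapsto S_{t\beta}(X-t(HX-M))$, under the assumption that $I-tH$ has operator norm at most $\gamma<1$. For $\Delta=0$, Theorem 1 of [6] reads

$$\|E\|_F\le\frac{t}{1-\gamma}\left(a\|LY\|_F+\sqrt r\beta\right).\tag{3}$$

Here $r$ is the rank of $Y$, which is the rank used in its proof. The assumption implies $H\succeq\frac{1-\gamma}{t}I$, and this is all that we need.

## III. ERROR ANALYSIS

We first treat a fixed pattern $\Omega$, under the following assumption.

**Assumption 1.** *$H\succeq\mu I$ for some $\mu>0$.*

Such a $\mu$ exists exactly when every column is observed at least once in every connected component. The solution of (1) is then unique. Let $X$ be the solution obtained from the noise alone, that is, with $M=\Delta$. Its residual satisfies

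$$R:=\Delta-X^\Omega=aLX+\beta Z_0,\qquad Z_0\in\partial\|X\|_*.\tag{4}$$

The usual choice $\beta\ge\|\Delta\|$ forces $X=0$. We allow $X$ to have full rank and bound its spectral norm instead. The noise-only solution was used in [4] for lower bounds, whereas here it yields an upper bound. Finally, set

$$b=\mu^{-1/2}\|aLY\|_{H^{-1}}\le\min\left\{\frac{a\|LY\|_F}{\mu},\ \sqrt{\frac{a\operatorname{Tr}(Y^\top LY)}{\mu}}\right\}.\tag{5}$$

The first bound follows from $H\succeq\mu I$. The second follows from $\langle aLY,G\rangle\le\sqrt{a\operatorname{Tr}(Y^\top LY)}\,\|G\|_H$ for all $G$.

**Lemma 1.** *For any matrices $Y,E$,*

$$\|Y+E\|_*\ge\|Y\|_*+\|E\|_*-2\|E\|_{(r)}-2\epsilon_r(Y).$$

*Proof.* Let $y_i,x_i$ be the decreasingly ordered singular values of $Y,E$. Mirsky's inequality [12] gives $\|Y+E\|_*\ge\sum_i|y_i-x_i|=\sum_i(y_i+x_i-2\min\{y_i,x_i\})$. Bound the minimum by $x_i$ for $i\le r$ and by $y_i$ for $i>r$. □

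**Lemma 2.** *For every $Y$, $\Delta$ and $\beta\ge0$,*

$$\|E-X\|_F\le b+\frac{2\sqrt r\beta}{\mu}+\sqrt r\,\|X\|+\sqrt{\frac{2\beta\epsilon_r(Y)}{\mu}}.$$

*Proof.* Let $G=E-X$. By (2) and (4), $HG=-aLY-\beta(Z-Z_0)$. The two subgradient inequalities, the triangle inequality and Lemma 1 give

$$\begin{aligned}\langle Z-Z_0,G\rangle&\ge\|Y+E\|_*-\|Y+X\|_*+\|X\|_*-\|E\|_*\\&\ge\|Y+E\|_*-\|Y\|_*-\|E\|_*\ \ge\ -2\|E\|_{(r)}-2\epsilon_r(Y).\end{aligned}$$

Put $x=\|G\|_H/\sqrt\mu\ge\|G\|_F$, so that $\|E\|_{(r)}\le\sqrt r\,x+r\|X\|$. With $u=b+2\sqrt r\beta/\mu$ and $w=\sqrt{2\beta\epsilon_r(Y)/\mu}$, we obtain

$$x^2=\langle G,HG\rangle/\mu\le ux+u\sqrt r\,\|X\|+w^2.$$

The claim is clear if $x\le\max\{u,w\}$. Otherwise, divide by $x$. □

**Lemma 3.** *If $\|F_sR\|<\beta$, then $\|X\|\le\beta s/a$.*

*Proof.* Suppose that $\|X\|>\beta s/a$, and let $u,v$ be leading left and right singular vectors of $X$. Then $Xv=\|X\|u$ and $Z_0v=u$, so (4) gives

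$$F_sRv=\beta\,(I+sL)^{-1}\Big(I+\frac{a\|X\|}{\beta}L\Big)u.$$

The product of the two matrices on the right is symmetric with all eigenvalues at least one. Hence $\|F_sR\|\ge\beta$. □

The residual depends on the noise in a nonlinear way. The next lemma shows that, after filtering, it is nevertheless no larger than the noise, whatever the pattern. For $0<\delta<1$, define

$$\beta(s,\delta)=\mathbb E\|F_s\Delta\|+\sigma v_s\sqrt{2\log(1/\delta)},\qquad v_s=\max_j\|F_sD_j\|\le1.$$

**Lemma 4.** *If $\sigma>0$, then $\|F_sR\|<\beta(s,\delta)$ with probability at least $1-\delta$.*

*Proof.* Let $X',R'$ correspond to another noise matrix $\Delta'$. By (4) and monotonicity of the subdifferential, $\langle R-R',X-X'\rangle\ge0$. Since $R-R'$ is supported on $\Omega$,

$$\|\Delta-\Delta'\|_F^2=\|R-R'+(X-X')^\Omega\|_F^2\ge\|R-R'\|_F^2.$$

Thus $\Delta\mapsto R$ is a 1-Lipschitz map of $\mathbb R^\Omega$. It is odd by uniqueness, so $\mathbb ER=0$.

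A centered 1-Lipschitz image of an isotropic Gaussian vector is dominated by that vector in the convex order. This fact is known (compare [13], [14]), and we recall the argument. Write $\Delta=\sigma\xi_1$ for a standard Brownian motion $(\xi_t)$ in $\mathbb R^\Omega$. The map $\xi_t\mapsto\mathbb E[R/\sigma\mid\xi_t]$ is 1-Lipschitz, and smooth for $t<1$. Itô's formula therefore gives $R=\sigma\int_0^1J_t\,d\xi_t$, with Jacobians $\|J_t\|\le1$. Take an independent Brownian motion $\xi'$ and put

$$V=\sigma\int_0^1(I-J_tJ_t^\top)^{1/2}\,d\xi'_t.$$

By Lévy's characterization, $R+V$ has the law of $\Delta$. Also $\mathbb E[V\mid\xi]=0$, so Jensen's inequality yields $\mathbb E\|F_sR\|\le\mathbb E\|F_s\Delta\|$.

Finally, $\|F_s(R-R')\|\le v_s\|R-R'\|_F$, so $\|F_sR\|$ is a $v_s$-Lipschitz function of $\Delta$. Gaussian concentration completes the proof. □

We can now state the main theorem.

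**Theorem 1.** *Let the graph and $\Omega$ satisfy Assumption 1.*

*(a) If $\sigma=0$ and $\operatorname{rank}Y\le r$, then $\|\hat Y-Y\|_F\le b+\sqrt r\beta/\mu$.*

*(b) Let $\sigma>0$, $0\le s\le\eta a/\mu$ and $\beta\ge\beta(s,\delta)$. With probability at least $1-\delta$, simultaneously for all $Y$,*

$$\|\hat Y-Y\|_F\le b+\frac{4\sqrt r\beta}{\mu}+\sqrt{\frac{2\beta\epsilon_r(Y)}{\mu}}.\tag{6}$$

*Proof.* (a) Let $U\Sigma V^\top$ be the compact SVD of $Y$. Monotonicity of the subdifferential gives $\langle Z,E\rangle\ge\langle UV^\top,E\rangle\ge-\sqrt r\|E\|_F$. By (2), $\|E\|_H^2\le b\sqrt\mu\,\|E\|_H+\sqrt r\beta\|E\|_F$. Now use $\|E\|_F\le\|E\|_H/\sqrt\mu$.

(b) By Lemmas 3 and 4, $\|X\|\le\eta\beta/\mu$ with probability at least $1-\delta$. This event does not involve $Y$. On it, both $\|X\|_F$ and $\sqrt r\|X\|$ are at most $\sqrt T\|X\|\le\sqrt r\beta/\mu$. Apply Lemma 2 and the triangle inequality. □

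With $\mu=(1-\gamma)/t$, part (a) implies (3) and adds the second alternative in (5). For rank at most $r$, part (b) keeps this bound under noise, up to a factor of four. The case $s=0$ is the classical requirement that $\beta$ dominate $\|\Delta\|$. To quantify the gain from $s>0$, we use two known estimates.

**Lemma 5.** *Let $\Xi\in\mathbb R^{n\times T}$ have independent $\mathcal N(0,\Sigma_j)$ columns. Put $u^2=\max_j\operatorname{Tr}\Sigma_j$, $v^2=\max_j\|\Sigma_j\|$ and $w^2=\|\sum_j\Sigma_j\|$. Then*

$$\mathbb E\|\Xi\|\le2u+4v\sqrt T\qquad\text{and}\qquad\mathbb E\|\Xi\|\le C\big(u+w+v\log^{3/2}(n+T)\big).$$

*Proof.* For a unit vector $x$, the length of $\Xi x\sim\mathcal N(0,\sum_jx_j^2\Sigma_j)$ has mean at most $u$ and is $v$-sub-Gaussian about its mean. A $1/2$-net with at most $5^T$ points gives $\mathbb E\|\Xi\|\le2(u+v\sqrt{2T\log5})$. The second bound is [15, Corollary 2.2 and Lemma 2.5] combined with Young's inequality. □

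Consequently, for every pattern,

$$\beta(s,\delta)\le\sigma\left(2\sqrt{k(s)}+4\sqrt T+\sqrt{2\log(1/\delta)}\right).$$

The number of vertices has been replaced by the effective number of frequencies $k(s)$.

### A. Random sampling

From now on, each entry belongs to $\Omega$ independently with probability $p$. Given $\rho>0$, we consider the class that appears in (3),

$$\mathcal C=\{Y:\ \operatorname{rank}Y\le r,\ \|LY\|_F\le\rho\},$$

and the rate

$$\Psi(\tau)=\tau^2\rho^2+\frac{\sigma^2r}{p}\Big(T+k\big(\tau\sqrt{r/T}\big)\Big).$$

Put $\ell=\log(12NT/\delta)$ and $\omega=1+T^{-1/2}\log(2/\delta)$. We call $\tau$ *admissible* if $g(\tau)\le p/(10\ell)$. This is a leverage condition of the kind used in [16], and it does not involve $Y$.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. On any graph, let $\tau$ be admissible, $2\alpha=p\tau$ and $\beta^2=C_0\,\omega\sigma^2p\,(T+k(\eta\tau))$. With probability at least $1-\delta$, for all $Y\in\mathcal C$,*

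$$\|\hat Y-Y\|_F^2\le C\omega\,\Psi(\tau).$$

*Proof.* We use the following case of the matrix Bernstein inequality [17]. Let $\chi_i$ be independent Bernoulli($p$) variables, and let $x_i\in\mathbb R^n$ satisfy $\|x_i\|^2\le B$ and $\|p\sum_ix_ix_i^\top\|\le m$. Then

$$\mathbb P\Big(\big\|\textstyle\sum_i(\chi_i-p)x_ix_i^\top\big\|\ge m/2\Big)\le2n\,e^{-m/(10B)}.$$

Write $F=F_{\eta\tau}$ and $k=k(\eta\tau)$. Since $F^2\preceq F\preceq F_\tau/\eta$, the coordinate vectors $e_i$ satisfy $\|Fe_i\|^2\le p\sqrt T/(10\ell)$. Apply the inequality:

- in each column, to the vectors $F_\tau^{1/2}e_i$ with $m=p$;
- in each column, to the scalars $\|Fe_i\|$ with $m=p(T+k)$;
- over all entries, to the vectors $Fe_i$ with $m=pT$.

In each case $m/B\ge10\ell$. Outside an event of probability at most $6NTe^{-\ell}=\delta/2$, we get for all $j$

$$\|F_\tau^{1/2}(D_j-pI)F_\tau^{1/2}\|\le\frac p2,\qquad\operatorname{Tr}(FD_jF)\le2p(T+k),\qquad\Big\|\sum_{l}FD_lF\Big\|\le2pT.$$

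Fix such an $\Omega$. As $H_j=pF_\tau^{-1}+D_j-pI$, the first inequality gives Assumption 1 with $\mu=p/2$. It also gives $\|D_jF_\tau D_j\|\le2p$, and hence $v_{\eta\tau}^2\le2p\sqrt T$.

Let $\Pi$ project onto the eigenvectors of $F$ with eigenvalue at least $\eta$. Its rank is at most $k/\eta^2\le kT$. The second bound of Lemma 5, applied within the range of $\Pi$, gives

$$(\mathbb E\|\Pi F\Delta\|)^2\le C\sigma^2p\big(T+k+\sqrt T\log^3(kT+T)\big)\le C\sigma^2p(T+k),$$

because $\log^3(kT+T)\le C\sqrt{T+k}$.

On the remaining frequencies, $(I-\Pi)F^2\preceq\eta F\preceq F_\tau$. The columns of $(I-\Pi)F\Delta$ therefore have covariances of norm at most $2\sigma^2p$. The first bound of Lemma 5 gives $(\mathbb E\|(I-\Pi)F\Delta\|)^2\le C\sigma^2p(T+k)$.

Thus $\beta\ge\beta(\eta\tau,\delta/2)$ if $C_0$ is large enough. Theorem 1 with $s=\eta\tau$ yields $\|E\|_F\le2\tau\rho+8\sqrt r\beta/p$ with conditional probability at least $1-\delta/2$. □

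### B. Lower bounds

The factor $\sqrt{r/T}$ inside $k$ is not an artifact of the proof. To show this, we start from a standard application of Assouad's method [18]. Let

$$f(m)=\frac{\sigma^2}{p}\min\{r,m\}\,(T+m),$$

and read $\rho^2/0$ as $\infty$.

**Lemma 6.** *For any estimator and any $1\le m\le N$, there is $Y\in\mathcal C$ for which the squared error is at least $c\min\{f(m),\rho^2/\lambda_m^2\}$ with probability at least $1/7$.*

*Proof.* We may assume $\sigma>0$. Among the pairs $(\min\{r,m\},T)$ and $(m,r)$, let $(m_1,m_2)$ have the larger product. Then $\sigma^2m_1m_2/p\ge f(m)/2$. With independent uniform signs, take

$$Y=\varepsilon\sum_{i\le m_1,\,j\le m_2}\pm\phi_ie_j^\top\in\mathcal C,\qquad\varepsilon^2=\min\Big\{\frac{\sigma^2}{4p},\frac{\rho^2}{m_1m_2\lambda_m^2}\Big\}.$$

Flipping one sign changes the law of $(\Omega,M)$ by a Kullback–Leibler divergence of $2p\varepsilon^2/\sigma^2\le1/2$. By Pinsker's inequality, the estimator gets each sign wrong with probability at least $1/4$. So at least one eighth of the signs are wrong with probability at least $1/7$, and each wrong sign costs at least $\varepsilon^2$. Some fixed choice of signs has the same property. □

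**Theorem 3.** *Let the graph be connected, $r<N$, $\alpha>0$ and $\beta\ge0$.*

*(a) If $\tau=2\alpha/p$ satisfies $g(\tau)\le p$, then there is $Y\in\mathcal C$ such that, with probability at least $c$,*

$$\|\hat Y-Y\|_F^2\ge c\min\{\Psi(\tau),\ \rho^2/\lambda_{r+1}^2\}.\tag{7}$$

*(b) If the graph is vertex-transitive and $pN\ge1$, then for every $\alpha>0$ the same conclusion holds with some $\tau>0$ that satisfies $g(\tau)\le64p$.*

*Proof.* For $\theta>0$, write $P=aL+\theta I$, $F=F_{a/\theta}=\theta P^{-1}$ and $h_i(\theta)=\theta+F_{ii}$. The function $h_i(\theta)$ is increasing, while $h_i(\theta)/\theta=1+(P^{-1})_{ii}$ is decreasing. We first find $\theta_0$ with

$$64p\le h_i(\theta_0)\le128p\quad\text{for all }i.\tag{8}$$

In case (a), $h_i(p)\le2p$, so $\theta_0=64p$ works. In case (b), $h_i$ does not depend on $i$ and increases continuously from $1/N$ to infinity, so we can solve $h_i(\theta_0)=64p$.

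Put $\tau_0=a/\theta_0$. In case (a), $\Psi(\tau_0)\ge\Psi(\tau)/64^2$, and in case (b), $g(\tau_0)\le64p$. It therefore suffices to prove (7) for $\tau_0$. We use the matrices $B_j=(P+D_j)^{-1}D_j$ and the operator $Q=H(H+\theta I)^{-1}$, which acts columnwise and satisfies $0\preceq Q\preceq I$.

*Step 1: bias.* Take $\theta=\max\{\theta_0,64a\lambda_{r+1}\}$ and

$$W=\sum_{j\le r}\phi_{j+1}e_j^\top,\qquad Y=\sum_{j\le r}y_j\phi_{j+1}e_j^\top,\qquad y_j=\frac{\rho}{\sqrt r\,\lambda_{j+1}}.$$

Then $LY=\rho W/\sqrt r$ and $Y\in\mathcal C$.

A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. For $(i,j)\in\Omega$, the resolvent identity and the Sherman–Morrison formula therefore give, entrywise,

$$0\le B_je_i\le(P+e_ie_i^\top)^{-1}e_i=Fe_i/h_i(\theta).$$

The other columns of $B_j$ vanish. By (8), $0\le\mathbb EB_j\le F/64$ entrywise, so $\|\mathbb EB_j\|\le1/64$. On column $j$, the operator $Q$ equals $B_j+(P+D_j)^{-1}aL$. Hence

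$$\mathbb E\langle W,QW\rangle\le r\left(\tfrac1{64}+a\lambda_{r+1}/\theta\right)\le r/32.$$

By Markov's inequality and the symmetry of $\Delta$ given $\Omega$, with probability at least $1/4$,

$$\|QW\|_F^2\le\langle W,QW\rangle\le r/16\qquad\text{and}\qquad\langle(I-Q)W,\Delta\rangle\le0.$$

We work on this event. Since $QW$ has at most $r$ nonzero columns, $\langle QW,Z\rangle\le\|QW\|_*\le r/4$.

Suppose that $\|E\|_F\le\rho/(4\lambda_{r+1})$. By Lemma 1,

$$\langle Z,Y\rangle=\|Y+E\|_*-\langle Z,E\rangle\ge\|Y\|_*-2\sqrt r\|E\|_F.$$

This says that $\sum_jy_j(1-\phi_{j+1}^\top Ze_j)\le2\sqrt r\|E\|_F$. All terms are nonnegative and $y_j\ge y_r$, so $\langle W,Z\rangle\ge r-2\sqrt r\|E\|_F/y_r\ge r/2$.

Applying $I-Q=\theta(H+\theta I)^{-1}$ to (2) gives $\theta QE=(I-Q)(\Delta-aLY-\beta Z)$. Taking the inner product with $-W$, we find

$$\frac{\theta\sqrt r}{4}\|E\|_F\ge\frac{a\rho}{\sqrt r}\langle W,(I-Q)W\rangle+\beta\langle W-QW,Z\rangle\ge\frac{15}{16}a\rho\sqrt r+\frac{\beta r}{4}.$$

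Whether or not the supposition holds, it follows that with probability at least $1/4$,

$$\|E\|_F\ge\min\Big\{\frac{\rho}{64\lambda_{r+1}},\ \tau_0\rho+\frac{\sqrt r\beta}{\theta_0}\Big\}.\tag{9}$$

*Step 2: noise.* Take $Y=0$ and $\theta=\theta_0/\eta$, so that $F=F_{\eta\tau_0}$ and $h_i(\theta)\le128p/\eta$. Write $k=k(\eta\tau_0)$. By (2) and $\|Z\|_F\le\sqrt T$,

$$\|E\|_F\ge\|QE\|_F\ge\|(H+\theta I)^{-1}\Delta\|_F-\sqrt r\beta/\theta_0.\tag{10}$$

With $K_j=\theta I+D_jFD_j$, we have $(P+D_j)FD_j=D_jK_j$, and so $B_j=FD_jK_j^{-1}$. Define

$$n_q=\sum_j\operatorname{Tr}(FD_jK_j^{\,q}D_jF).$$

These are the moments of a positive measure on $(0,\infty)$, so Jensen's inequality gives $n_{-2}\ge n_0^3/n_1^2$ when $\Omega\neq\emptyset$. Using $(F^2)_{ii}\le h_i(\theta)$, $1/\eta\le T$ and $k\ge1$, we compute

$$\mathbb En_0=pTk,\qquad\operatorname{Var}n_0\le pT\sum_i(F^2)_{ii}^2\le128(pTk)^2,$$

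$$\mathbb En_1\le pT\sum_i(\theta+F_{ii})(F^2)_{ii}+p^2T\operatorname{Tr}F^3\le129\,p^2Tk/\eta.$$

By the Paley–Zygmund inequality, $n_0\ge pTk/2$ with probability at least $1/516$. By Markov's inequality, $n_1>1032\,\mathbb En_1$ with probability at most $1/1032$. So with probability at least $1/1032$ we have $n_{-2}\ge c\eta^2Tk/p=crk/p$.

Given $\Omega$, the quantity $\|(H+\theta I)^{-1}\Delta\|_F^2$ is a nonnegative Gaussian quadratic form with mean $\sigma^2\sum_j\|B_j\|_F^2=\sigma^2n_{-2}$. By Paley–Zygmund again, it is at least half its mean with probability at least $1/12$. From (10), with probability at least $c$,

$$\|E\|_F\ge z-\sqrt r\beta/\theta_0,\qquad z=c\,\sigma\sqrt{r\,k(\eta\tau_0)/p}.\tag{11}$$

*Step 3: conclusion.* We bound the error by each of the three terms of $\Psi(\tau_0)$, truncated at $\rho^2/\lambda_{r+1}^2$. For $\tau_0^2\rho^2$, use (9). For $\sigma^2rk(\eta\tau_0)/p$, use (9) if $\sqrt r\beta/\theta_0\ge z/2$, and (11) otherwise. For $\sigma^2rT/p$, use Lemma 6 with $m=r$. Choosing the matrix $Y$ that corresponds to the largest term proves (7). □

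The level $\rho^2/\lambda_{r+1}^2$ is the worst-case squared error of keeping only the $r$ lowest frequencies of $Y$. Whenever $\Psi(\tau)$ lies below it and $\tau$ is admissible, Theorem 2 is sharp on every connected graph, and no other $\beta$ improves its order. Under the same truncation, (9) shows that the worst-case order in Theorem 1(a) cannot be improved either. Part (b) also rules out gains from taking $\alpha$ very small, a degeneracy of Laplacian smoothing related to the one described in [19].

### C. Comparison with the minimax rate

As a benchmark, we combine two standard steps, Laplacian smoothing and singular value thresholding [3]. Let $\Pi_\tau$ project onto the span of $\{\phi_i:\tau\lambda_i<1\}$, let $n(\tau)$ be its rank, and put $\Phi(\tau)=\tau^2\rho^2+f(n(\tau))$.

**Theorem 4.** *(a) For any graph and any estimator, there is $Y\in\mathcal C$ for which the squared error is at least $c\inf_{\tau>0}\Phi(\tau)$ with probability at least $1/7$.*

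*(b) Let $\tau$ be admissible, $a=p\tau$ and $\nu^2=C_1\omega\sigma^2(T+n(\tau))/p$, with $C_1$ a large absolute constant. With probability at least $1-\delta$, the estimator $\check Y=S_\nu(\Pi_\tau H^{-1}M)$ is well defined and satisfies $\|\check Y-Y\|_F^2\le C\omega\,\Phi(\tau)$ for all $Y\in\mathcal C$.*

*Proof.* (a) Let $m$ be the largest index with $f(m)\le\rho^2/\lambda_m^2$. If $m=N$, then $\inf\Phi\le f(N)$ and Lemma 6 applies. Otherwise $\Phi(1/\lambda_{m+1})\le f(m)+\rho^2/\lambda_{m+1}^2$, and we apply Lemma 6 at $m$ or at $m+1$.

(b) As in Theorem 2, $H\succeq(p/2)I$ with probability at least $1-\delta/2$. The columns of $\Xi=\Pi_\tau H^{-1}\Delta$ then have covariances $\sigma^2\Pi_\tau H_j^{-1}D_jH_j^{-1}\Pi_\tau\preceq(2\sigma^2/p)\Pi_\tau$. By Lemma 5 and Gaussian concentration, $\|\Xi\|\le\nu$ with conditional probability at least $1-\delta/2$.

The matrix $Y'=\Pi_\tau Y$ has rank at most $r'=\min\{r,n(\tau)\}$. The difference $G=S_\nu(Y'+\Xi)-Y'$ equals $\Xi-\nu Z'$ for some $Z'\in\partial\|Y'+G\|_*$. Lemma 1, with $r'$ in place of $r$, gives

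$$\|G\|_F^2\le\nu\big(\|G\|_*+\|Y'\|_*-\|Y'+G\|_*\big)\le2\nu\sqrt{r'}\,\|G\|_F.$$

Now $\Pi_\tau H^{-1}M=Y'+\Xi-\Pi_\tau H^{-1}(aLY)$, and the last term has Frobenius norm at most $2\tau\rho$. Also $\|Y-Y'\|_F\le\tau\rho$. Since $S_\nu$ is nonexpansive, $\|\check Y-Y\|_F\le3\tau\rho+2\nu\sqrt{r'}$. □

## IV. RESULTS ON GRID GRAPHS

Consider the periodic grid $\mathbb Z_m^d$ with unit weights, $m\ge3$, $N=m^d$ and $d\in\{1,2,3\}$. We write $\asymp$ for equality up to constant factors. The eigenvalues are $\sum_{l\le d}4\sin^2(\pi z_l/m)$ for $z\in\mathbb Z_m^d$. Counting lattice points, and using $d<4$ for $k$, gives

$$\lambda_i\asymp(i/N)^{2/d}\quad(i\ge2),\qquad n(\tau)\asymp k(\tau)\asymp\min\{N,\,1+N\tau^{-d/2}\}.$$

For $\sigma>0$, define the scale $\tau_*$, the bandwidth $n_*$ and the factor $\Gamma$ by

$$n_*=N\tau_*^{-d/2},\qquad\tau_*^2\rho^2=\frac{\sigma^2rn_*}{p},\qquad\Gamma=\Big(\frac Tr\Big)^{d/(d+4)}.$$

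Fix an absolute constant $\delta$ below the probabilities in Lemma 6 and Theorem 3. The *risk* of an estimator is the smallest number that bounds its squared error with probability at least $1-\delta$ for each $Y\in\mathcal C$.

**Corollary 1.** *Suppose that $\tau_*$ is admissible and $n_*\ge r\Gamma$. Then*

$$\inf_{\alpha>0,\ \beta\ge0}\operatorname{risk}(\hat Y)\asymp\frac{\sigma^2r}{p}\big(T+\min\{N,\Gamma n_*\}\big),\qquad\inf_{\text{all estimators}}\operatorname{risk}\asymp\frac{\sigma^2r}{p}(T+n_*).$$

*Proof.* We have $g(\tau)\ge1/N$ and, by Jensen's inequality, $g(\tau)\ge1/(1+2d\tau)$. Admissibility thus gives $pN\ge1$ and $\tau_*>1$, so $r\le n_*<N$. Measure all squared errors in units of $\sigma^2r/p$. Then

$$\Psi(x\tau_*)\asymp x^2n_*+T+\min\{N,\ \Gamma^{1+d/4}x^{-d/2}n_*\}.$$

The infimum over $x>0$ has order $T+\min\{N,\Gamma n_*\}$. This order is attained at $x=1$ or $x=\sqrt\Gamma$, and both scales are admissible. Moreover,

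$$\rho^2/\lambda_{r+1}^2\asymp n_*(n_*/r)^{4/d}\ge n_*\Gamma^{4/d}\ge\max\{T,\Gamma n_*\}.$$

The truncation in (7) therefore does not affect the order, and Theorems 2 and 3(b) give the first claim. For the second, use Theorem 4(b) at $\tau_*$, and Lemma 6 at the indices $r$ and $\lceil n_*\rceil$. □

The proof of Theorem 3 also covers the two extreme tunings, for every $\alpha>0$ and in the same units. If $\beta\ge c\sigma\sqrt{pN}$, as is needed to dominate $\|\Delta\|$, then (9) gives a risk of at least $c\min\{N,n_*(n_*/r)^{4/d}\}$. If $\beta=0$, Step 2 with $\eta$ replaced by $1$ gives a risk of at least $c(T/r)k(\tau_0)$. Combined with (9), this yields at least $c\,\Gamma^{4/d}n_*$.

As an example, take a cycle with $r=1$ and $N=T^2$. Here $g(\tau_*)\asymp n_*/N$, so admissibility asks for an average of $Cn_*\log T$ samples per column. The table lists orders of the risk in units of $\sigma^2/p$.

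| Estimator | $n_*=T^{4/5}$ | $n_*=T$ |
|---|---|---|
| (1) with the classical $\beta$ | at least $T^2$ | at least $T^2$ |
| (1) with $\beta=0$ | at least $T^{8/5}$ | at least $T^{9/5}$ |
| (1) with the best weights (Theorem 2) | $T$ | $T^{6/5}$ |
| Minimax (Theorem 4) | $T$ | $T$ |

Under the hypotheses of Corollary 1, the estimator of [6] is thus minimax optimal when $\Gamma n_*\le T$, and polynomially suboptimal under every tuning when $n_*\ge T$, $N\ge\Gamma n_*$ and $T/r$ grows. Three limitations remain. Lemma 4 uses Gaussian noise, and the optimal weights depend on $\sigma$, $r$ and $\rho$. In addition, the conditions on $g(\tau)$ in Theorems 2 and 3 differ by a logarithmic factor, so the best rate is not determined exactly when the noise is too weak for $\tau_*$ to be admissible.
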